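\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Claim}{Claim}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\G}{\mathcal G}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\numberwithin{equation}{section}

\title{\bf Adaptive Finite Differences and Saddle Points:\\ A Sharp Threshold for the Interval Reduction Factor}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\small{\bf Abstract.} The derivative-free method DFC of Khanh, Mordukhovich, and Tran multiplies its finite difference interval by a factor $\theta\in(0,1)$ whenever the approximate gradient becomes small relative to the interval. We ask whether it avoids the strict saddle points of $\mathcal C^2$ functions from almost every initial point, as gradient descent does, and we find a sharp threshold at $\theta=1/2$. For $\theta\le1/2$, strict saddles, isolated or not, are avoided for all but countably many values of the stepsize parameter. With central differences nothing else is required. With forward differences we assume a Lipschitz gradient and an explicit lower bound on the initial constant of the method. For every $\theta>1/2$ and every choice of the other parameters, avoidance fails on an open set of initial points for some $\mathcal C^2$ function, with either type of differences. For central differences, failure requires a resonance between $\theta$ and the Hessian at the saddle. Nevertheless, for $\theta$ close to $1$ it occurs on a fixed quartic polynomial with nonisolated saddles for an open set of parameters.}

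\section{Introduction}

We study the problem
\begin{equation}\label{problem}
{\rm minimize}\quad f(x)\quad\text{over }\;x\in\R^n,
\end{equation}
in which $f$ is $\mathcal C^2$-smooth and possibly nonconvex, and only its exact values can be computed. A gradient method based on {\em finite differences} has to choose a difference interval. A natural rule keeps the interval while the approximate gradient is large in comparison with it, and multiplies it by a {\em reduction factor} $\theta\in(0,1)$ otherwise. Tests of this kind appear in implicit filtering \cite{GK}. Khanh, Mordukhovich, and Tran \cite{KMT} built on such a rule their {\em derivative-free method with constant stepsize} (DFC); see \cite{KMT2,LST} for later work on adaptive intervals. They showed that DFC shares two basic properties of gradient descent. Under the Kurdyka-\L ojasiewicz (KL) property its bounded iterates converge to a stationary point, and they converge to a local minimizer when started near one with suitable parameters. They also named {\em global} convergence to local minimizers as a goal, in a wider nonsmooth setting. Their results leave this question open already for \eqref{problem}.

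For gradient descent, the corresponding result is the theorem of Lee et al.\ \cite{LSJR}, extended to nonisolated points by Panageas and Piliouras \cite{PP}: with a small stepsize, the initial points attracted by {\em strict saddles} form a null set. Mu\c{s}at and Boumal treated a modified linesearch \cite{MB1} and nonautonomous iterations \cite{MB2}. The closest derivative-free result that we know is due to Flokas, Vlatakis-Gkaragkounis, and Piliouras \cite{FVP}, who proved avoidance when the interval is contracted at every iteration, independently of the iterates. Other derivative-free methods reach second-order stationarity by building second-order models \cite{CSV,DG} or by injecting random perturbations \cite{RTL}.

These results do not cover adaptive intervals. The iteration map is discontinuous, and a convergent run changes its interval infinitely often at times that depend on the iterates. One cannot argue separately for each sequence of intervals, since there are uncountably many of them. We show that this difficulty reflects the actual behavior of the method. Our results are as follows.

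\begin{itemize}
\item {\em If $\theta\le1/2$, then DFC avoids all strict saddles from almost every initial point} (Theorem~\ref{main}). This holds for all but countably many values of the stepsize parameter $\kappa$. For forward differences we assume that $\nabla f$ is $L$-Lipschitz and that the initial constant satisfies $C_1\ge L\max\{\kappa,\sqrt n\}$. For KL functions with Lipschitz gradients whose stationary points are local minimizers or strict saddles, bounded runs then converge to local minimizers for almost every initial point (Corollary~\ref{global}).
\item {\em The number $1/2$ cannot be increased} (Theorem~\ref{sharp}). For every $\theta>1/2$, all values of the other parameters, and either type of differences, DFC converges to strict saddles of some $\mathcal C^2$ function from an open set. The Lipschitz constant of its gradient can be arbitrarily small.
\item {\em For central differences, failure requires a resonance} (Theorem~\ref{nonres}). If $f$ has countably many strict saddles, then they are avoided for any $\theta$ and all but countably many $\kappa$.
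\item {\em With nonisolated saddles, a random choice of parameters need not help} (Theorem~\ref{quartic}). For central differences and $\theta$ close to $1$, one quartic polynomial on $\R^3$ traps an open set of initial points for each parameter vector in an open set.
\end{itemize}

The threshold has the following explanation. The finite difference error depends on the interval, so the time at which the interval is reduced acts as a feedback control on the unstable coordinates. We prove that, near a saddle, this control transmits essentially at most one bit per reduction. Convergence to the saddle requires the unstable coordinates to be located $1/\theta$ times more accurately after each reduction, which takes more than $\log_2(1/\theta)$ bits because these coordinates also expand. The comparison of bits with expansion is borrowed from the theory of quantized feedback \cite{Del,TM}. The main work lies in proving the one-bit bound for forward differences, whose error does not disappear under rescaling.

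Section~\ref{s2} recalls the method and collects elementary facts. Section~\ref{s3} studies the switched affine system that describes DFC near a stationary point. The avoidance theorems are proved in Section~\ref{s4}, and the examples are constructed in Section~\ref{s5}. Section~\ref{s6} lists remaining questions.

\section{Preliminaries}\label{s2}

Norms are Euclidean unless stated otherwise, $e_1,\dots,e_n$ is the standard basis, and $\mathbb B(x,\varepsilon)$ is an open ball. Null sets refer to Lebesgue measure. A point $\bar x$ is a {\em strict saddle} of $f\in\mathcal C^2$ if $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)$ has a negative eigenvalue. The {\em forward} and {\em central} differences $\G(x,\delta)$ have the components
\[
\frac{f(x+\delta e_i)-f(x)}{\delta}\qquad\text{and}\qquad\frac{f(x+\delta e_i)-f(x-\delta e_i)}{2\delta},
\]
respectively. The following method is Algorithm~1 of \cite{KMT}.

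\begin{Algorithm}[DFC]\ 

\noindent{\bf Step 0.} Take $x^1\in\R^n$ and parameters $\delta_1,C_1,\kappa>0$, $\theta\in(0,1)$, $\mu>2$, $r>1$. For $k=1,2,\dots$, perform Steps 1 and 2.

\noindent{\bf Step 1.} Let $\delta_{k+1}$ be the first number $\delta$ among $\delta_k,\theta\delta_k,\theta^2\delta_k,\dots$ that passes the {\em interval test} $\norm{\G(x^k,\delta)}>\mu C_k\delta$. Put $g^k:=\G(x^k,\delta_{k+1})$ and $\tau_k:=\kappa/C_k$.

\noindent{\bf Step 2.} If $f(x^k-\tau_kg^k)\le f(x^k)-\tau_k(\frac12-\frac1\mu)\norm{g^k}^2$, accept the step: $x^{k+1}:=x^k-\tau_kg^k$ and $C_{k+1}:=C_k$. If not, put $x^{k+1}:=x^k$ and $C_{k+1}:=rC_k$.
\end{Algorithm}

If Step 1 does not terminate, then $\nabla f(x^k)=0$, and we regard the run as converging to $x^k$. The first lemma is contained in the proof of \cite[Proposition~4.2]{KMT}, apart from a routine localization.

\begin{Lemma}\label{accept}
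If $\nabla f$ is $L$-Lipschitz and $C_k\ge L\max\{\kappa,\sqrt n/2\}$, then the $k$th step is accepted. If $f\in\mathcal C^2$ and $\{x^k\}$ is bounded, then $C_k$ is eventually constant.
\end{Lemma}
\begin{proof}
By \cite[Proposition~3.4]{KMT}, $\norm{g^k-\nabla f(x^k)}\le\sqrt nL\delta_{k+1}/2\le\norm{g^k}/\mu$. Hence the trial step changes $f$ by at most $-\tau_k(1-1/\mu-L\tau_k/2)\norm{g^k}^2$, where $L\tau_k\le1$. If $\{x^k\}$ is bounded, then all evaluation points lie in one ball, and the same argument applies with a Lipschitz constant on that ball.
\end{proof}

\begin{Lemma}\label{limits}
Let $f\in\mathcal C^2$ and $A:=\nabla^2f(\bar x)$. As $(x,\delta)\to(\bar x,0)$, we have
\begin{equation}\label{lim}
D_x\G(x,\delta)\to A\quad\text{and}\quad\delta^{-1}\big(\G(x,\delta)-\nabla f(x)\big)\to a,
\end{equation}
where $a=\frac12(A_{11},\dots,A_{nn})$ for forward differences and $a=0$ for central differences.
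\end{Lemma}
\begin{proof}
The $i$th component of $\G(x,\delta)$ is the mean of $\partial_if(x+te_i)$ over $t\in[0,\delta]$ or over $t\in[-\delta,\delta]$. Differentiating this mean gives the first limit. The second follows from $\partial_if(x+te_i)-\partial_if(x)=t(A_{ii}+o(1))$.
\end{proof}

Fix $f\in\mathcal C^2$, the type of differences, and $\delta_1,C_1,\theta,r$. Every move of DFC applies one of the maps
\begin{equation}\label{maps}
x\mapsto x-\kappa C_1^{-1}r^{-l}\,\G(x,\theta^i\delta_1),\qquad i,l\ge0.
\end{equation}
Let $\mathcal N$ be the set of $\kappa>0$ for which one of these maps has a singular Jacobian on a set of positive measure. The use of generic stepsizes to pull back null sets follows \cite{MB1}.

\begin{Lemma}\label{luzin}
The set $\mathcal N$ is at most countable. If $\nabla f$ is $L$-Lipschitz, then $\mathcal N$ contains no $\kappa<C_1/(\sqrt nL)$. For $\kappa\notin\mathcal N$, preimages of null sets under the maps \eqref{maps} are null.
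\end{Lemma}
\begin{proof}
For fixed $i,l,x$, the Jacobian is singular for at most $n$ values of $\kappa$. Thus, within any ball, the measures of the singular sets add up to at most $n$ times its volume, and only countably many of them are positive. In the Lipschitz case each row of $D_x\G$ has norm at most $L$, so $\norm{D_x\G}\le\sqrt nL$. The last assertion follows from the inverse function theorem.
\end{proof}

\section{The Limiting Switched System}\label{s3}

Near a stationary point, a move with stepsize $\tau$ multiplies the approximate gradient by nearly $I-\tau A$, and a reduction of the interval translates it. This leads to the following model, in which $M$ is a symmetric matrix and $b\in\R^n$.

\begin{Definition}\label{orbit}
An {\em orbit} of $(M,b,\theta)$ is a sequence of vectors $y_j$ and integers $T_j\ge0$, $j=0,1,\dots$, such that, with $z_j:=M^{T_j}y_j$,
\[
\norm{M^ty_j}\ge\theta^j\ \text{ for }0\le t<T_j,\qquad\norm{z_j}\le\theta^j,\qquad y_{j+1}=z_j-(1-\theta)\theta^jb.
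\]
\end{Definition}

Both inequalities are nonstrict, so that ties may be resolved either way. Assume that $M$ has an eigenvalue of modulus greater than $1$. Let $E$ be the span of the eigenvectors of all such eigenvalues, and let $m>1$ be the square root of the smallest of their moduli. The {\em weight} of a word of nonnegative integers is
\[
\wt(T_0,\dots,T_{J-1}):=\theta^Jm^{-(T_0+\dots+T_{J-1})}.
\]
It is multiplicative under concatenation. The weight of a set of words is the sum of their weights.

\begin{Definition}\label{thin}
The triple $(M,b,\theta)$ is {\em thin} if there are $J\in\N$ and $\gamma<1$ such that, for every $y\in\R^n$, the set of words $(T_0,\dots,T_{J-1})$ of all orbits with $y_0\in y+E$ has weight at most $\gamma$.
\end{Definition}

Suppose that any two orbits satisfy the {\em one-bit bound}
\begin{equation}\label{onebit}
y_0'-y_0\in E\quad\Longrightarrow\quad|T_0'-T_0|\le1.
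\end{equation}
If also $\theta\le1/2$, then the triple is thin with $J=1$ and $\gamma=\theta(1+1/m)$. We start with the case $b=0$, which corresponds to central differences.

\begin{Proposition}\label{unbiased}
The triple $(M,0,\theta)$ is thin in each of the following cases:

{\bf(i)} $\theta\le1/2$.

{\bf(ii)} No eigenvalue of $M$ has modulus $\theta^s$ with a rational $s>0$.
\end{Proposition}
\begin{proof}
Put $S_j:=T_0+\dots+T_j$. Since $z_j=M^{S_j}y_0\to0$, the vector $y_0$ has no component for eigenvalues of modulus at least $1$. Hence all orbits starting in $y+E$ have the same $y_0$. The sequence $\varphi(t):=\norm{M^ty_0}$ tends to $0$ and decreases strictly as long as it is positive. Let $t_j$ be the first integer $t\ge0$ with $\varphi(t)\le\theta^j$, and call $j$ a {\em tie} if $\varphi(t_j)=\theta^j$.

Clearly $S_j\ge t_j$. If $S_j>t_j$, then $\varphi(S_j-1)\ge\theta^i\ge\theta^j\ge\varphi(t_j)$ for some $i\le j$. In this case $S_j=t_j+1$ and $j$ is a tie. Taking $j=0$ gives \eqref{onebit} and proves (i).

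For (ii), we count ties by the argument of Jarn\'ik \cite{Jar} for lattice points on convex curves. The points $(t_j,j)$ corresponding to ties lie on the graph of the concave sequence $\ln\varphi(t)/\ln\theta$. A line through two of them has a rational slope $s>0$. On this line they satisfy $\varphi(t)^2-C\theta^{2st}=0$ for some $C>0$. For $t\ge1$, the left-hand side is a combination of at most $n+1$ real exponentials, and it is nontrivial by (ii). It therefore has at most $n$ zeros, and the line contains at most $n+1$ of the points.

By concavity, each slope thus occurs at most $n$ times among the differences of consecutive tie points. Consider the ties $j<J$ and any $B\in\N$. At most $nB^2$ differences have coordinate sum at most $B$, and at most $(t_{J-1}+J)/B$ have a larger sum. Each tie at most doubles the number of words, so their total weight is at most
\[
2^{1+nB^2}\big(2^{1/B}\theta\big)^J\big(2^{1/B}/m\big)^{t_{J-1}}.
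\]
Choose $B$ with $2^{1/B}<\min\{m,1/\theta\}$. For large $J$, this bound is below $1/2$ uniformly in $y_0$.
\end{proof}

When $b\ne0$, the unstable components of an orbit need not vanish, and they influence the numbers $T_j$. The next result is the main estimate of the paper. It does not depend on the dimension or on gaps in the spectrum.

\begin{Proposition}\label{biased}
Let $M$ be positive semidefinite, $\norm b\le1/4$, and $\theta\le1/2$. Then \eqref{onebit} holds, and hence $(M,b,\theta)$ is thin.
\end{Proposition}
\begin{proof}
Write $v^\lambda$ for the projection of $v$ onto the eigenspace of an eigenvalue $\lambda$ of $M$. Let $\Pi$ and $\Pi_E$ be the spectral projections for $\lambda<1$ and for $\lambda>1$. We repeatedly use that every sequence $i\mapsto\ip{v,M^iv}$ is log-convex, and hence convex.

For any orbit and any $\lambda\ge1$, solving the recursion backward and using $z_l\to0$ gives
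\[
z_j^\lambda=(1-\theta)\sum_{l\ge j}\theta^l\lambda^{-(T_{j+1}+\dots+T_l)}\,b^\lambda.
\]
Consequently,
\begin{equation}\label{nonstable}
\norm{(I-\Pi)M^ty_j}\le\theta^j/4\quad\text{and}\quad(M^ty_j)^1=\theta^jb^1\qquad\text{for }0\le t\le T_j.
\end{equation}
Put $\psi_j(t):=\norm{\Pi M^ty_j}^2$, which is nonincreasing and log-convex. We have
\begin{equation}\label{psi}
\psi_j(T_j-1)\ge\tfrac{15}{16}\theta^{2j}\ \text{ if }T_j\ge1,\qquad\psi_j(T_j+T_{j+1})\le\tfrac{25}{64}\theta^{2j}.
\end{equation}
The first bound follows from \eqref{nonstable}. The second follows from the identity $M^{T_j+T_{j+1}}y_j=z_{j+1}+(1-\theta)\theta^jM^{T_{j+1}}b$ and from $\theta+(1-\theta)/4\le5/8$. The ratio of the two constants in \eqref{psi} is $12/5$, and $\ln(12/5)>7/8$.

We compare two orbits by means of the indefinite quadratic form
\[
Q(v):=\sum_{\lambda\ne1}\frac{\norm{v^\lambda}^2}{1-\lambda}.
\]
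Clearly $Q(Mv)\le Q(v)$. If $(y-z)^1=0$, then expanding $My-z=(y-z)-(I-M)y$ gives
\begin{equation}\label{solo}
Q(My-z)-Q(y-z)=\norm z^2-\ip{y,My}-\norm{y-z}^2.
\end{equation}

\setcounter{Claim}{0}
\begin{Claim}\label{c1}
Any two orbits with $T:=\min\{T_1,T_1'\}\ge1$ satisfy $Q\big(M^T(y_1'-y_1)\big)\ge-3/T$.
\end{Claim}
\noindent Consider first one orbit and $j\ge1$. We have $\norm{y_j}\le\frac54\theta^{j-1}$, and $\ln\frac5{3\theta^2}\le\frac1\theta$ for $\theta\le1/2$. If $T_j\ge2$, then \eqref{psi} and log-convexity yield
\[
\frac7{8(T_{j+1}+1)}\le\frac1{T_j-1}\ln\frac{\psi_j(0)}{\psi_j(T_j-1)}\le\frac1{\theta(T_j-1)}.
\]
Since $8/(7\theta)>2$, it follows that
\begin{equation}\label{lengths}
T_j+3\le\frac8{7\theta}(T_{j+1}+3).
\end{equation}
This inequality is trivial for $T_j\le1$.

Let $T_j\ge1$ and $a_i:=\ip{y_j,M^iy_j}$. Convexity and $a_{2T_j-2}\ge\theta^{2j}\ge a_{2T_j}$ imply that
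\begin{equation}\label{early}
a_{2t+1}\ge\theta^{2j}\quad\text{for }0\le t\le T_j-2.
\end{equation}
If $T_j\ge2$, then log-convexity gives
\[
\frac{a_{2T_j-1}}{a_{2T_j-2}}\ge\Big(\frac{a_{2T_j-2}}{a_0}\Big)^{1/(2T_j-2)}\ge\exp\Big(-\frac1{2\theta(T_j-1)}\Big)\ge1-\frac1{2\theta(T_j-1)}.
\]
If $T_j=1$, we use only $a_1\ge0$. In both cases, with \eqref{lengths} for the second inequality, we obtain
\begin{equation}\label{last}
\theta^{2j}-a_{2T_j-1}\le\frac{5\theta^{2j-1}}{2(T_j+3)}\le\frac5{4(T_1+3)}\Big(\frac47\Big)^{j-1}.
\end{equation}

Now follow the value of $Q$ on the difference of the two orbits. To pass from $(y_j,y_j')$ to $(z_j,z_j')$, first apply $M$ to both vectors $\min\{T_j,T_j'\}$ times. This does not increase $Q$. Afterward one vector stays at a point of norm at most $\theta^j$, while the other makes its remaining moves. By \eqref{nonstable}, identity \eqref{solo} applies to these moves. By \eqref{early}, only the last of them can increase $Q$, and the increase is bounded by \eqref{last} for the moving orbit. Finally, $y_{j+1}'-y_{j+1}=z_j'-z_j$, and this vector tends to $0$. Therefore
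\[
0\le Q\big(M^T(y_1'-y_1)\big)+\frac5{4T}\cdot\frac73,
\]
which proves the claim.

\begin{Claim}
There are no two orbits with $\Pi y_0=\Pi y_0'$ and $d:=T_0'-T_0\ge2$.
\end{Claim}
\noindent Suppose that there are. Applying $M^{T_0}$ to both initial vectors, we may assume that $T_0=0$ and $T_0'=d$. The orbits have the same function $\psi:=\psi_0$. With $T:=\min\{T_1,T_1'\}$, we get from \eqref{psi} and monotonicity that
\[
\psi(0)\le1,\qquad\psi(d-1)\ge\tfrac{15}{16},\qquad\psi(d+T)\le\tfrac{25}{64}.
\]
Thus $D:=\psi(0)-\psi(d-1)\le1/16$, and log-convexity gives
\[
\frac7{8(T+1)}\le\frac1{d-1}\ln\frac{\psi(0)}{\psi(d-1)}\le\frac{16D}{15(d-1)}.
\]
Hence
\begin{equation}\label{TD}
TD\ge\tfrac{105}{128}(d-1)-\tfrac1{16}\ge\tfrac34(d-1),
\end{equation}
and in particular $T\ge1$.

Let $v:=y_1'-y_1=z_0'-z_0$, so that $\Pi v=(M^d-I)\Pi y_0$. For $0\le\lambda<1$ we have $(1-\lambda^d)^2/(1-\lambda)\le d(1-\lambda^{2d-2})$. Together with \eqref{TD}, this yields
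\[
Q(M^T\Pi v)\le Q(\Pi v)\le dD\le2(d-1)D\le\tfrac83TD^2.
\]
On the other hand, $\norm{M^{d-1}y_0'}\ge1\ge\norm{z_0}$. Splitting these norms spectrally and using \eqref{nonstable}, we find
\[
D\le\norm{\Pi_EM^{d-1}y_0'}^2-\norm{\Pi_Ez_0}^2\le\norm{\Pi_Ez_0'}^2-\norm{\Pi_Ez_0}^2\le\tfrac12\norm{\Pi_Ev}.
\]
For $\lambda>1$ we have $\lambda^{2T}\ge(1+T(\lambda-1))^2\ge4T(\lambda-1)$. Thus $Q(M^T\Pi_Ev)\le-4T\norm{\Pi_Ev}^2\le-16TD^2$. Adding the two estimates and using \eqref{TD} again gives
\[
Q(M^Tv)\le-\tfrac{40}3TD^2\le-\frac{15}{2T}.
\]
This contradicts Claim~\ref{c1}. Since $y_0'-y_0\in E$ implies $\Pi y_0=\Pi y_0'$, the proposition follows.
\end{proof}

\section{Avoidance of Saddles and Convergence to Local Minimizers}\label{s4}

Once $C_k$ is constant, DFC becomes the following {\em frozen process}, with $\tau=\kappa/C_k$ and $c=\mu C_k$. At a state $(x,\delta)$ with $\norm{\G(x,\delta)}>c\delta$, it {\em moves} $x$ to $F_\delta(x):=x-\tau\G(x,\delta)$. At any other state it {\em reduces} $\delta$ to $\theta\delta$. For a run started at $(x,h_0)$, {\em stage} $j$ consists of the moves made with the interval $h_j:=\theta^jh_0$, and $T_j\ge0$ denotes their number. The run is {\em trapped} in a set $U$ if it stays in $U$ and makes infinitely many reductions.

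\begin{Proposition}\label{local}
Let $\bar x$ be a strict saddle of $f\in\mathcal C^2$, let $A$ and $a$ be as in \eqref{lim}, and put $M:=I-\tau A$ and $b:=a/c$. If $(M,b,\theta)$ is thin, then there is $\varepsilon>0$ such that, for each $h_0\in(0,\varepsilon]$, the set of $x$ whose run from $(x,h_0)$ is trapped in $\mathbb B(\bar x,\varepsilon)$ is null.
\end{Proposition}
\begin{proof}
The matrix $M$ has an eigenvalue greater than $1$, so $E$ and $m$ are defined. The set in question is Borel. By Fubini's theorem, it suffices to show that its intersection $X$ with any line parallel to a fixed nonzero vector of $E$ has length zero. For a word $V$ of length $j\ge1$, let $X_V$ consist of the points of $X$ with $(T_0,\dots,T_{j-1})=V$.

\setcounter{Claim}{0}
\begin{Claim}\label{diam}
For small $\varepsilon$, we have $\operatorname{diam}X_V\le C\wt(V)$ with $C$ independent of $V$.
\end{Claim}
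\noindent Let $\omega$ be the supremum of $\norm{DF_\delta(x)-M}$ over $x\in\mathbb B(\bar x,\varepsilon)$ and $0<\delta\le\varepsilon$. By \eqref{lim}, $\omega\to0$ as $\varepsilon\to0$. Split vectors orthogonally as $v=v_E+v_\perp$, and put $\mathcal K:=\{v:\norm{v_\perp}\le\sqrt\omega\norm{v_E}\}$. Suppose that $p,p'$ lie in the ball and $v:=p-p'\in\mathcal K$. For small $\omega$, the vector $v^+:=F_\delta(p)-F_\delta(p')$ satisfies
\[
\norm{v^+_E}\ge(m^2-2\omega)\norm{v_E}\ge m\norm{v_E},\qquad\norm{v^+_\perp}\le(\sqrt\omega+2\omega)\norm{v_E}\le\sqrt\omega\norm{v^+_E}.
\]
Take $x,x'\in X_V$, and let $p,p'$ be their positions at the end of stage $j-1$. The same maps have been applied to both points. Hence $v=p-p'\in\mathcal K$ and $\norm{v_E}\ge m^{T_0+\dots+T_{j-1}}\norm{x-x'}$. Both positions fail the interval test with $\delta=h_{j-1}$, so for this $\delta$,
\begin{equation}\label{close}
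(m-1)\norm{v_E}\le\norm{v^+-v}\le2\tau ch_{j-1}.
\end{equation}
The claim follows.

\medskip
Take $J,\gamma$ from Definition~\ref{thin}, and let $W:=\theta/(1-1/m)$ be the weight of the set of all one-letter words. Choose $\Gamma\in\N$ so large that
\[
\gamma':=\gamma+\sum_{i\ge1}(Wm^{-\Gamma})^i<1.
\]
Call a run {\em regular at} $j$ if $T_{j+i-1}\le\Gamma i$ for all $i\ge1$.

\begin{Claim}\label{next}
For small $\varepsilon$, the following holds for every $h_0\le\varepsilon$, every line as above, and every $V$ of length $j\ge1$. The set of words $(T_j,\dots,T_{j+J-1})$ of the runs from $X_V$ that are regular at $j$ has weight at most $\gamma$.
\end{Claim}
\noindent Otherwise there are counterexamples along a sequence $\varepsilon\to0$. Regularity confines the words to a fixed finite set. We may therefore assume that the same set $\mathcal W$, of weight greater than $\gamma$, occurs in all the counterexamples. In each of them, choose one regular run for each word in $\mathcal W$. From stage $j$ on, record the current approximate gradient divided by $ch_j$.

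By \eqref{lim}, a move multiplies the recorded vector by a matrix $M+o(1)$, and the reduction that ends stage $j+i$ adds to it $-(1-\theta)\theta^i(b+o(1))$. The first recorded vector is bounded, by \eqref{lim} and the failed test that ends stage $j-1$. Each $T_{j+i}$ is bounded by regularity. Along a diagonal subsequence, the records thus converge to orbits of $(M,b,\theta)$, one beginning with each word of $\mathcal W$.

The first recorded vectors of two of the runs differ by $(A+o(1))v/(ch_j)$, where $v\in\mathcal K$ and $v/h_j$ is bounded by \eqref{close}. Since $\omega\to0$ and $AE\subset E$, the initial vectors of the limit orbits differ by elements of $E$. This contradicts thinness and proves the claim.

\medskip
We now split the sequence $T_1,T_2,\dots$ of each point of $X$ into blocks. If a block starts at an index $j$ at which the run is regular, it consists of the next $J$ letters. Otherwise it consists of the next $i$ letters, where $i$ is the least integer with $T_{j+i-1}>\Gamma i$. Given the preceding letters, the possible blocks of the first kind have weight at most $\gamma$ by Claim~\ref{next}. Those of the second kind with length $i$ have weight at most $W^im^{-\Gamma i}$. Hence the words formed by $T_0$ and the first $N$ blocks have total weight at most $W(\gamma')^N$. By Claim~\ref{diam}, the outer length of $X$ is at most $CW(\gamma')^N$ for every $N$, and so it is zero.
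\end{proof}

We can now prove the main result. Recall the countable set $\mathcal N$ from Lemma~\ref{luzin}.

\begin{Theorem}\label{main}
Let $f\in\mathcal C^2(\R^n)$, $\theta\le1/2$, and $\kappa\notin\mathcal N$. Assume one of the following:

{\bf(i)} DFC uses central differences.

{\bf(ii)} DFC uses forward differences, $\nabla f$ is $L$-Lipschitz, and $C_1\ge L\max\{\kappa,\sqrt n\}$.

\noindent Then the set of initial points from which DFC converges to a strict saddle is null. In particular, this holds for both types of differences whenever $f\in\mathcal C^2$ has an $L$-Lipschitz gradient, $\theta\le1/2$, and $C_1>\sqrt nL\max\{1,\kappa\}$.
\end{Theorem}
\begin{proof}
Fix $C\in\{C_1r^l:l\ge0\}$, and put $\tau:=\kappa/C$ and $c:=\mu C$. At every strict saddle, the triple in Proposition~\ref{local} is thin. In case (i) this follows from Proposition~\ref{unbiased}(i). In case (ii) it follows from Proposition~\ref{biased}, because $\tau L\le1$ and $\norm b\le\sqrt nL/(2\mu C)\le1/4$. The balls provided by Proposition~\ref{local} cover the set of strict saddles, and we select a countable subcover. Let $Z$ be the union of the corresponding null sets over these balls, over all $C$, and over all admissible $h_0$ of the form $\theta^i\delta_1$. Then $Z$ is null.

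Consider a run converging to a strict saddle. By Lemma~\ref{accept}, it eventually follows a frozen process. It makes infinitely many reductions, since otherwise the lengths of its steps would be bounded away from zero. Hence some iterate belongs to $Z$. The initial point thus lies in the preimage of $Z$ under a finite, possibly empty, composition of the maps \eqref{maps}. There are countably many such compositions, and each preimage is null by Lemma~\ref{luzin}. The same lemma gives the last assertion.
\end{proof}

For larger $\theta$, call a strict saddle $\bar x$ {\em resonant} if
\[
\big|1-\kappa C_1^{-1}r^{-l}\lambda\big|=\theta^s
\]
for some eigenvalue $\lambda$ of $\nabla^2f(\bar x)$, some integer $l\ge0$, and some rational $s>0$.

\begin{Theorem}\label{nonres}
Let $f\in\mathcal C^2(\R^n)$, $\theta\in(0,1)$, and $\kappa\notin\mathcal N$, and let DFC use central differences. Then the set of initial points from which it converges to a nonresonant strict saddle is null. If $f$ has at most countably many strict saddles, then none of them is resonant for all but countably many $\kappa$.
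\end{Theorem}
\begin{proof}
Repeat the preceding proof for the set of nonresonant strict saddles, using Proposition~\ref{unbiased}(ii). Each strict saddle is resonant for at most countably many $\kappa$.
\end{proof}

In the next statement, the KL property is understood as in \cite{AMA,KMT}. It holds, for instance, for analytic functions and for smooth semialgebraic functions.

\begin{Corollary}\label{global}
In the setting of Theorem~{\rm\ref{main}}, let $\nabla f$ be globally Lipschitz and let $f$ have the KL property at every point. Then, for almost every $x^1$, either $\norm{x^k}\to\infty$ or DFC converges to a stationary point with a positive semidefinite Hessian. If every stationary point of $f$ is a local minimizer or a strict saddle, then this limit is a local minimizer.
\end{Corollary}
\begin{proof}
By \cite[Theorem~4.3]{KMT}, an infinite run with an accumulation point at which the KL property holds converges to this point, and the point is stationary. The hypothesis $\nabla f(x^k)\ne0$ in that theorem serves only to make Step 1 terminate. If Step 1 does not terminate, then the run ends at a stationary point. It remains to apply Theorem~\ref{main}.
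\end{proof}

\section{Convergence to Saddles for Reduction Factors above One Half}\label{s5}

Both constructions in this section keep the run close to equality in the interval test. The outcome of the test then reveals the sign of a small deviation, and the resulting finite difference error corrects this deviation.

\begin{Theorem}\label{sharp}
Fix any parameters of DFC with $\theta>1/2$ and any $L>0$.

{\bf(i)} There is $f\in\mathcal C^2(\R^2)$ with an $L$-Lipschitz gradient whose only stationary point is a nondegenerate saddle, such that DFC with central differences converges to this saddle from a nonempty open set.

{\bf(ii)} There is $\tilde f\in\mathcal C^2(\R^4)$ with an $L$-Lipschitz gradient whose stationary points form a plane of strict saddles, such that DFC with forward differences converges to points of this plane from a nonempty open set.

\noindent Both functions have the KL property with exponent $1/2$.
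\end{Theorem}
\begin{proof}
Decreasing $L$, assume that $C_1>2L\max\{1,\kappa\}$. Then all hypotheses of Theorem~\ref{main} except $\theta\le1/2$ will hold. By Lemma~\ref{accept}, all steps are accepted with the stepsize $\tau:=\kappa/C_1$.

Let $u=(\cos\phi,\sin\phi)$ and $v=(-\sin\phi,\cos\phi)$, where $\phi\in(0,\pi/2)$ and $\tan\phi$ is not an integer power of $\theta$. Choose an integer $T\ge2$ so large that $q:=\theta^{1/T}$ and $\lambda:=(1-q)/\tau$ satisfy $\lambda<L/2$. Since $\theta>1/2$, there is $\nu\in(0,\lambda)$ with
\[
p:=(1+\tau\nu)^T/\theta\in(1,2).
\]
Put $A:=\lambda uu^\top-\nu vv^\top$ and $M:=I-\tau A$. We carry out the construction for an interval test $\norm{\G(x,h)}>ch$ with any $c>0$, and for any initial interval $h_0>0$. Assertion (i) is the case $c=\mu C_1$, $h_0=\delta_1$. Let $h_j:=\theta^jh_0$ and $\rho_j:=ch_j/\lambda$.

\medskip\noindent{\em Prescribing the differences.} Consider the points
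\[
\rho_jq^tu\quad\text{and}\quad\rho_jq^tu+\sigma h_{j+s}e_i\qquad(j\in\mathbb Z,\ 0\le t<T,\ s\in\{0,1\},\ i\in\{1,2\},\ \sigma=\pm1).
\]
They are nonzero and pairwise distinct. Indeed, the $v$-coordinate of a point of the second kind is nonzero and determines $i$, $\sigma$, and $j+s$. Its $u$-coordinate then determines $j$ and $t$. The points form finitely many orbits under multiplication by $\theta$. Hence there is $\beta>0$ such that the closed balls of radii $2\beta\rho_j$ around them are disjoint and miss the origin. Take a smooth function $\chi$ that equals $1$ on $\mathbb B(0,\beta)$ and is supported in $\mathbb B(0,2\beta)$.

Let $P_{j,s}:\R^2\to\R^2$ be affine maps whose coefficients tend to $0$ as $j\to\infty$, and let $J$ be large. On the balls of the second kind with $t=0$ and $j\ge J$, define
\[
H(\rho_ju+\sigma h_{j+s}e_i+\rho_jw):=\sigma h_{j+s}\rho_j\,\chi(w)\ip{P_{j,s}(w),e_i},
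\]
and put $H:=0$ elsewhere. On these balls, the derivatives of $H$ of orders $0,1,2$ are $o(\rho_j^2)$, $o(\rho_j)$, $o(1)$. Thus $H\in\mathcal C^2$, these derivatives vanish at the origin, and $\omega_J:=\sup\norm{\nabla^2H}\to0$ as $J\to\infty$.

Set $f(x):=\frac12\ip{Ax,x}+H(x)$. For large $J$, its gradient is $L$-Lipschitz and $\norm{\nabla f(x)}\ge\nu\norm x/2$. This gives the stated properties of $f$, including the KL inequality, since $|f(x)|\le L\norm x^2/2$. Central differences are exact on quadratics. Therefore, for $j\ge J$, $\norm w<\beta$, and $x=\rho_j(q^tu+w)$, we have
\begin{equation}\label{prescribed}
\G(x,h_{j+s})=Ax+\rho_jP_{j,s}(w)\ \text{ if }t=0,\qquad\G(x,h_{j+s})=Ax\ \text{ if }1\le t<T.
\end{equation}
At all these points and intervals, the second differences of $H$ vanish:
\begin{equation}\label{second}
H(x+h_{j+s}e_i)-2H(x)+H(x-h_{j+s}e_i)=0.
\end{equation}

\medskip\noindent{\em Choice of the affine maps.} For $j\ge1$, put $\varepsilon_j:=j^{-1/2}$ and $n_j:=(1-\varepsilon_j^2)^{1/2}u-\varepsilon_jv$. The matrix $N:=M^{T-1}/\theta$ has the eigenvalue $1/q$ on $u$ and the eigenvalue $p/(1+\tau\nu)$ on $v$, and both exceed $1$. Define
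\[
d_j:=\tau\lambda N(u-n_j)+\varepsilon_j^2v,\qquad\bar w_j:=-\sum_{l\ge j}N^{j-l-1}d_l.
\]
Then $\bar w_j\to0$ and $u+\bar w_{j+1}=N(u+\bar w_j-\tau\lambda n_j)+\varepsilon_j^2v$. Near $\rho_ju$ we use the coordinates
\begin{equation}\label{coord}
x=\rho_j(u+\bar w_j+\xi u+\eta v).
\end{equation}
Choose $P_{j,s}$ so that the first formula in \eqref{prescribed} becomes
\begin{equation}\label{design}
\frac{\G(x,h_{j+s})}{\rho_j}=\lambda n_j+\Big(\lambda+\frac{q\varepsilon_j}\tau\Big)\xi u-\nu\eta v-\frac{2s\varepsilon_j^2}\tau N^{-1}v.
\end{equation}
These maps are affine and independent of $J$, and their coefficients tend to $0$, as required.

\medskip\noindent{\em Trapping.} As $p<2$, we can fix $R$ with $1<R<1/(p-1)$. Let $\mathcal B_j$ be the set of points \eqref{coord} with $|\xi|\le\varepsilon_j^4$ and $|\eta|\le R\varepsilon_j^2$. Suppose that the run is at $x\in\mathcal B_j$ with the interval $h_j$, where $j\ge J$. Put $s:=0$ if $h_j$ passes the test, and $s:=1$ otherwise. Since $ch_j=\lambda\rho_j$, formula \eqref{design} gives
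\begin{equation}\label{sign}
\norm{\G(x,h_j)}^2-c^2h_j^2=2\lambda\nu\varepsilon_j\rho_j^2\big(\eta+O(\varepsilon_j^3)\big).
\end{equation}
After $t<T$ moves, the position is $\rho_j(q^tu+o(1))$, and the approximate gradients for $h_j$ and $h_{j+1}$ have norms $ch_j(q^t+o(1))$. Note that $\theta<q^t<1$ for $1\le t<T$. Thus, for large $J$, the first move uses $h_{j+s}$ and the next $T-1$ moves use $h_{j+1}$. By \eqref{prescribed}, the run arrives at $M^{T-1}(x-\tau\G(x,h_{j+s}))$ with the interval $h_{j+1}$. The coordinates \eqref{coord} of this point, with the index $j+1$, are
\[
\xi^+=(1-\varepsilon_j)\xi,\qquad\eta^+=p\eta+(2s-1)\varepsilon_j^2.
\]
By \eqref{sign}, we have $\eta\ge-O(\varepsilon_j^3)$ if $s=0$, and $\eta\le O(\varepsilon_j^3)$ if $s=1$. For large $J$, it follows that
\[
|\xi^+|\le(1-j^{-1/2})j^{-2}\le\varepsilon_{j+1}^4,\qquad|\eta^+|\le\varepsilon_j^2\max\{pR-1,\,1+O(\varepsilon_j)\}\le R\varepsilon_{j+1}^2.
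\]
Hence the new point belongs to $\mathcal B_{j+1}$.

Finally, let $x^1\in\mathcal B_J$. Uniformly in $0\le l<J$, as $J\to\infty$,
\begin{equation}\label{start}
\norm{\G(x^1,h_l)}\le\norm{Ax^1}+\sqrt2\,\omega_J\big(\norm{x^1}+h_l\big)\le(\theta+o(1))ch_l.
\end{equation}
The interval is therefore reduced from $h_0$ to $h_J$ before the first move. By induction, the run converges to the origin. This proves (i).

\medskip\noindent{\em Forward differences.} Define $\pi X:=(X_1-X_2,\,X_3-X_4)/\sqrt2$ and $\tilde f:=f\circ\pi$. Since $\pi\pi^\top=I$, the function $\tilde f$ inherits the Lipschitz and KL properties. Its stationary points are the points of $\ker\pi$, and they are strict saddles. Let $\tilde\G$ be its forward difference, and put $x:=\pi X$ and $h:=\delta/\sqrt2$. A direct calculation gives $\pi\tilde\G(X,\delta)=\G(x,h)$ and
\[
\big\|\tilde\G(X,\delta)\big\|^2=\norm{\G(x,h)}^2+\sum_{i=1}^2\Big(\frac{f(x+he_i)-2f(x)+f(x-he_i)}{2h}\Big)^2.
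\]
Use the above construction with $h_0:=\delta_1/\sqrt2$ and $c^2:=2\mu^2C_1^2-(A_{11}^2+A_{22}^2)/4>0$. Wherever \eqref{second} holds, the test $\|\tilde\G\|>\mu C_1\delta$ is equivalent to $\norm{\G(x,h)}>ch$. In the initial tests, the last sum equals $h^2\big((A_{11}^2+A_{22}^2)/4+O(\omega_J)\big)$, so these tests still fail by \eqref{start}. Thus every run from $\pi^{-1}(\mathcal B_J)$ projects onto a run described above. Its $T$ steps with index $j$ have lengths $O(\rho_j)$, and so it converges to a point of $\ker\pi$.
\end{proof}

These functions depend on the parameters of the method. By Theorem~\ref{nonres}, the planar example ceases to trap the method after a generic change of $\kappa$. Along a curve of saddles, however, the Hessian may vary, and the method can steer itself to a resonant point of the curve. The next proof realizes this by a sliding mode construction, an idea from control theory \cite{Utk}.

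\begin{Theorem}\label{quartic}
There is an absolute constant $\theta_0<1$ with the following property. For any parameters of DFC with $\theta\in(\theta_0,1)$, there is a polynomial $f$ of degree four on $\R^3$ such that, for all parameter vectors sufficiently close to the given one, DFC with central differences converges to a strict saddle of $f$ from a nonempty open set of initial points.
\end{Theorem}
\begin{proof}
We construct $F:=(\kappa/C_1)f$ and write $\G$ for its central difference. As long as the steps are accepted, DFC moves by $-\G$ and uses the test $\norm\G>c\delta$ with $c:=\mu\kappa$. Put $\lambda:=1-\theta$, $\varepsilon:=\lambda/\theta$, and $p:=\theta^{-2}=(1+\varepsilon)^2$. In the orthonormal coordinates $u=(x_1+x_2)/\sqrt2$, $w=(x_1-x_2)/\sqrt2$, $v=x_3$, let
\begin{equation}\label{poly}
F=\tfrac12(\lambda+a_1w)u^2-\tfrac12\nu v^2+a_2u^2v+a_3v^3+a_4u^4+a_6u^2w^2,\qquad a_6:=a_5-2a_4,
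\end{equation}
where $\nu>0$. The line $u=v=0$ consists of strict saddles. For a quartic we have $\G_i=\partial_iF+\delta^2\partial_i^3F/6$, which gives
\begin{align*}
\G_u&=u\big(\lambda+a_1w+2a_2v+4a_4u^2+a_5\delta^2+2a_6w^2\big),\\
\G_w&=(a_1+4a_6w)(u^2/2+\delta^2/4),\\
\G_v&=-\nu v+a_2u^2+3a_3v^2+a_3\delta^2.
\end{align*}

\medskip\noindent{\em Rescaling.} Let $h_j:=\theta^j\delta_1$, $d:=\lambda/c$, and $\rho=\rho_j:=h_j/d$. Consider the points
\[
u=\rho(1+\rho^2\xi),\qquad w=\rho^2\zeta,\qquad v=\rho^2\eta,
\]
with $(\xi,\zeta,\eta)$ in a fixed compact set and $j$ large. Assume that
\begin{equation}\label{small}
(|a_1|/4+|a_3|)\delta_1<(1-\theta)c.
\end{equation}
For $0\le l<j$, we have $\norm{\G(x,h_l)}\le\big(\theta c+(|a_1|/4+|a_3|)\delta_1+o(1)\big)h_l$, so these intervals fail the test. The interval $h_{j+1}$ passes it. Put $\sigma:=1$ if $h_j$ passes, and $\sigma:=-1$ otherwise. If the current interval is $h_l$ with $0\le l\le j$, then Step 1 selects $\delta\in\{h_j,h_{j+1}\}$ with $\delta^2=\rho^2D$, where
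\[
D=\bar D+\sigma\Delta,\qquad\bar D:=d^2(1+\theta^2)/2,\qquad\Delta:=d^2(1-\theta^2)/2.
\]
The step is accepted, since it decreases $F$ by $\big(\frac{1+\theta}2+o(1)\big)\norm\G^2$. Up to errors $O(\rho^2)$, the new coordinates at the scale $\rho_{j+1}$ are
\begin{equation}\label{scaled}
\begin{aligned}
\xi^+&=p\big[\xi-(a_1\zeta+2a_2\eta+4a_4+a_5D)/\theta\big],\\
\zeta^+&=p\big[\zeta-a_1/2-a_1D/4\big],\\
\eta^+&=p\big[(1+\nu)\eta-a_2-a_3D\big].
\end{aligned}
\end{equation}
Moreover, $\norm{\G(x,h_j)}^2-c^2h_j^2=2\lambda\rho^4(\Phi+O(\rho^2))$, where
\[
\Phi:=\lambda\xi+a_1\zeta+2a_2\eta+4a_4+a_5d^2+\frac{(a_1/2+a_1d^2/4)^2+(a_2+a_3d^2-\nu\eta)^2}{2\lambda}.
\]
We shall find coefficients and a compact set $\mathcal B$ with nonempty interior such that
\begin{equation}\label{trap}
\text{for each }\sigma=\pm1,\text{ the map \eqref{scaled} sends }\mathcal B\cap\{\sigma\Phi\ge0\}\text{ into }\operatorname{int}\mathcal B.
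\end{equation}By compactness, this property persists under uniformly small changes of the two maps and of $\Phi$. It therefore absorbs the errors $O(\rho^2)$. Every run starting in the copy of $\mathcal B$ at a sufficiently small scale $\rho_j$ then visits the successive copies and converges to the origin.

\medskip\noindent{\em Choice of coefficients.} For $K>0$ so small that \eqref{small} holds, take
\[
\nu:=\frac\varepsilon2,\qquad a_1:=\sqrt{128K},\qquad a_3:=\sqrt{\frac{81K}{2\bar D}},\qquad a_2:=-a_3\bar D,\qquad a_5:=\frac{50K}\varepsilon.
\]
With $D=\bar D$, the map \eqref{scaled} has a fixed point $(\bar\xi,\bar\zeta,0)$. Here $\bar\zeta$ does not depend on $a_4$, while $\bar\xi$ is an increasing affine function of $a_4$. We can thus choose $a_4$ so that $\Phi(\bar\xi,\bar\zeta,0)=0$. Introduce the variables
\[
Y_1:=\frac{a_1(\zeta-\bar\zeta)}{K\Delta},\qquad Y_2:=\frac{2a_2\eta}{K\Delta},\qquad S:=\frac{\lambda(\xi-\bar\xi)}{K\Delta}+Y_1+Y_2.
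\]
Then \eqref{scaled} becomes
\[
Y_1^+=p[Y_1-32\sigma],\qquad Y_2^+=p\big[(1+\tfrac\varepsilon2)Y_2+81\sigma\big],\qquad S^+=p\big[S-\varepsilon(Y_1+\tfrac12Y_2)-\sigma\big],
\]
and the test function satisfies
\begin{equation}\label{Phi}
\frac\Phi{K\Delta}=S+\frac{81(1+\theta)}{4(1+\theta^2)}\Big[\Big(1+\frac{\varepsilon Y_2}{162}\Big)^2-1\Big].
\end{equation}
Let $z:=(32,-81)^\top$ and $\ell:=(Y_1,Y_2)^\top-Sz$. The sign $\sigma$ cancels from the equation for $\ell$:
\[
\ell^+=p(I+\varepsilon B)\ell+p\varepsilon S\,Bz,\qquad B:=\begin{pmatrix}32&16\\-81&-40\end{pmatrix}.
\]
The matrix $B+4I$ is nilpotent, so it has operator norm at most $1/2$ in some norm $\|\cdot\|_*$ on $\R^2$. For $\varepsilon\le1/4$, we obtain $p\le2$ and $\|p(I+\varepsilon B)\|_*\le(1+\varepsilon)^2(1-\frac72\varepsilon)\le1-\varepsilon$. Define
\[
R:=5\|Bz\|_*,\qquad\mathcal B:=\{|S|\le2,\ \|\ell\|_*\le R\}.
\]
On $\mathcal B$ we have $\|\ell^+\|_*\le(1-\varepsilon)R+\frac45\varepsilon R<R$, and $Y_1,Y_2$ are bounded by absolute constants. If $\sigma\Phi\ge0$, then \eqref{Phi} gives $\sigma S\ge-O(\varepsilon)$. Hence $|S-\sigma|\le1+O(\varepsilon)$ and $|S^+|\le1+O(\varepsilon)$, again with absolute constants. This proves \eqref{trap} for all $\theta$ above an absolute constant $\theta_0<1$.

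\medskip\noindent{\em Changing the parameters.} Now keep $f$ fixed and perturb the parameters. Then $F$ is replaced by $tF$ with $t$ near $1$, and $\theta$ by a nearby $\theta'$. Since $a_1\ne0$, the equation
\[
t(\lambda+a_1w_*+2a_6w_*^2)=1-\theta'
\]
has a solution $w_*$ that tends to $0$ with the perturbation. In the variables $(u,w-w_*,v)$, the function $tF$ again has the form \eqref{poly}, with $\lambda=1-\theta'$ and with nearby coefficients. The maps \eqref{scaled} and the function $\Phi$ depend continuously on all the data. Thus \eqref{small} and \eqref{trap} persist with the same set $\mathcal B$ of triples $(\xi,\zeta,\eta)$. Consequently, the strict saddle $u=v=0$, $w=w_*$ attracts a nonempty open set.
\end{proof}

\section{Concluding Remarks}\label{s6}

The reduction factor does not affect the first-order convergence guarantees of DFC, but it decides whether strict saddles are avoided on the whole class of $\mathcal C^2$ functions. For $n\ge4$, either type of differences, and $C_1>\sqrt nL\max\{1,\kappa\}$, almost sure avoidance holds for every $\mathcal C^2$ function with an $L$-Lipschitz gradient if and only if $\theta\le1/2$. This follows from Theorems~\ref{main} and~\ref{sharp} after adding dummy variables to the examples.

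Proposition~\ref{local} uses only the limits \eqref{lim}. It therefore applies to any other gradient approximation with these limits whose accuracy parameter is reduced by the same test.

Several questions remain open. We do not know whether the lower bound on $C_1$ in Theorem~\ref{main}(ii) can be removed. For analytic objectives and central differences, our results place the onset of failure between $1/2$ and $\theta_0$ without locating it. Noisy function values and the backtracking method of \cite{KMT} are not covered here.

\end{document}
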